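# Network Kriging with Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network kriging predicts summaries of all end-to-end paths in a network from measurements on a few of them. The error bound of Chua, Kolaczyk and Crovella is the sum of the eigenvalue $\lambda_{k+1}$, which is the error of the best $k$ linear measurements, and a second term that grows with the network. The sharpest later bounds for subset selection also contain such a term, and for general matrices it cannot be removed.

We remove it for all-pairs shortest-path routing. If paths have at most $D$ links and $0<\varepsilon\le1$, then $O(k/\varepsilon)$ paths, found in polynomial time, give error at most $146D^{2+\varepsilon}\lambda_{k+1}$ in a network of any size. The exponent $2$ is optimal: for every fixed $K$ there are networks in which any $Kk$ paths incur error $\Omega(D^2)\lambda_{k+1}$.

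## I. Introduction

An operator who wants to know the delay on every path of a large network cannot afford to probe them all. Exact recovery takes as many probes as the rank of the routing matrix [2]. Chua, Kolaczyk and Crovella [1] proposed to probe far fewer paths and predict the rest, a method they named *network kriging*. They explained its success by the rapid decay of the spectra of routing matrices.

Their main bound supports this explanation only in part. Besides the first neglected eigenvalue, it contains a term proportional to the total length of all paths, and they report that this term dominates in practice. Later work on monitoring has developed greedy and dynamic selection methods [3], [4]. The strongest guarantees in terms of the spectrum that we know of come from subset selection for arbitrary matrices [5]–[8]. These depend on the dimension of the matrix or on the whole tail of its spectrum, so they too deteriorate as the network grows.

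In this paper we show that routing matrices behave better than arbitrary matrices. A number of paths proportional to the effective rank predicts as well as the ideal linear measurements, up to a factor that depends only on the number of hops in a path. We also determine the exponent of that factor. Section II relates effective rank to betweenness. Section III gives the selection algorithm and the error bound, Section IV shows that the bound is sharp, and Section V discusses what remains open. Proofs are in the appendices.

## II. Routing Matrices: Effective Rank versus Betweenness

### A. Background

Consider a strongly connected directed graph with $n_e$ links. A routing $\mathcal P$ assigns one simple path to each ordered pair of distinct nodes. We assume throughout that the routing is *consistent*, meaning that every subpath of a path in $\mathcal P$ is in $\mathcal P$. This holds whenever traffic follows unique shortest paths under positive link lengths, symmetric or not. See [9], [10] for the structure of such systems.

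Let $D$ be the largest number of links on a path of $\mathcal P$. Under minimum-hop routing, $D$ is the diameter.

We identify a set of links with its indicator vector. The routing matrix $G$ has the paths as its rows, so link values $x$ produce path values $y=Gx$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B=G^TG$, padded with zeros. The entry $B_{e,e}$ counts the paths through link $e$ and is called its betweenness. Unmarked norms are Euclidean or spectral.

### B. Connection to Betweenness

It is shown in [1, Sec. II-C] that decay of betweenness forces decay of the spectrum. We need a converse. Fix $k\ge1$, and call a link *heavy* if $B_{e,e}>2\lambda_{k+1}$ and *light* otherwise.

**Proposition II.1.** *There are at most $2kD$ heavy links. If $x$ vanishes on them, then $\|Gx\|^2\le2D\lambda_{k+1}\|x\|^2$.*

The proof is in Appendix A. Each heavy link is itself a path, so one could measure them all. That costs up to $2D$ measurements per unit of effective rank. The main difficulty is to make the number of measurements independent of $D$.

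## III. Prediction of End-to-End Properties

### A. The Predictor and Known Bounds

Let $x$ have mean $\mu$ and covariance $\Sigma$. We wish to predict $l^Ty$ from the values on a set $S\subseteq\mathcal P$. Let $\Pi_S$ be the orthogonal projection onto the span of the paths in $S$. For $\Sigma=I$, which is the setting of the error bounds in [1], the kriging predictor is $l^TG\Pi_Sx$. It depends on $x$ only through the measured values. Define

$$R(S)=\|G(I-\Pi_S)\|^2 .$$

With $v=(I-\Pi_S)G^Tl$, the mean-squared prediction error of this predictor is $v^T(\Sigma+\mu\mu^T)v$. Hence, for any $\Sigma$,

$$\operatorname{MSPE}\le(\|\mu\|^2+\|\Sigma\|)\,R(S)\,\|l\|^2. \tag{1}$$

When $\mu=0$ and $\Sigma=I$, equality holds for some $l\ne0$. If $x$ is also Gaussian, the predictor is the conditional mean, and no other predictor does better. Thus $R(S)$ is the quantity to control. If $k$ arbitrary linear measurements were allowed in place of paths, its least possible value would be $\lambda_{k+1}$.

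The bound of [1, Sec. III-C] for $k$ paths is

$$R(S)\le\lambda_{k+1}+2f(k)\|G\|_F^2, \tag{2}$$

where $f(k)$ measures the quality of the selection and is observed to decay like $k^{-1/2}$. For $2k\le m\le n_e$, one can choose $m$ rows of any matrix to achieve either of

$$R(S)=O\Big(\frac{n_e}{m}\Big)\lambda_{k+1},\qquad R(S)=O\Big(\lambda_{k+1}+\frac1m\sum_{i>k}\lambda_i\Big). \tag{3}$$

The first bound is due to Boutsidis, Drineas and Magdon-Ismail [5]. The second is the bound of Dolbeault, Krieg and Ullrich [6], in the recent constructive form of Chkifa *et al.* [7, Cor. 12]. Cai, Xu and Xu [8] give a further bound that involves the whole spectrum.

Some hypothesis on the routing is needed to improve on (3). Following [5], take the $n\times(n+1)$ matrix $[\mathbf 1\ \ I]$. Its rows are two-link paths that share one link, and their subpaths cannot be measured. Here $\lambda_2=1$, but any $m<n$ rows leave $R(S)=(n+1)/(m+1)$.

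### B. Path Selection Algorithm

We use two selection rules that apply to any real matrix $X$. In both, $\Pi$ is the projection onto the span of the selected rows. The first is due to Guruswami and Sinop [11, Thm. 1.1]: for integers $1\le n\le r$, one can find at most $r$ rows, deterministically and in polynomial time, such that

$$\|X(I-\Pi)\|_F^2\le\frac{r+1}{r+1-n}\sum_{i>n}\lambda_i(X^TX). \tag{4}$$

The second, proved in Appendix B, finds for any $j\ge0$ at most $j$ rows such that

$$\|X(I-\Pi)\|^2\le\frac{\|X\|_F^2}{j+1}. \tag{5}$$

Up to a constant factor, (5) follows from earlier work such as [13]. Our proof uses the barrier method of Batson, Spielman and Srivastava [12].

Applied to $G$, these rules give bounds like (3). We apply them to a different matrix. For a path $P$, let $h_P$ be its set of heavy links. Call a maximal subpath of $P$ consisting of heavy links a *run* of $P$. By consistency every run can be measured, although $h_P$ usually cannot.

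Given $k$, $\varepsilon>0$ and a budget $m\ge(1+8/\varepsilon)k$, put $g=\lfloor2k/\varepsilon\rfloor$ and proceed as follows.

1. Apply (4) to the matrix with rows $h_P$, taking $n=k$ and $r=k+\min\{g,k\}$. Let $V$ be the span of the selected rows.
2. While some run $a$ has $0<\operatorname{dist}^2(a,V)<D^{-\varepsilon}$, replace $V$ by $V+\operatorname{span}(a)$.
3. Let $\nu_P$ be the number of runs of $P$ that lie outside $V$. Form a matrix $A$ with one row for each path $P$ and each run $a$ of $P$. This row is $\sqrt{2\nu_P}\,a$ if $a\notin V$, and $\sqrt{2D}\,a$ if $a\in V$.
4. Apply (4) to $A$ with $n=k+2g$ and $r=k+3g$. Then apply (5) to the residual matrix with $j=m-k-3g$. Let $S$ consist of the runs selected in these two applications.

Given $\lambda_{k+1}$, the algorithm uses polynomially many arithmetic operations. It does not use $l$, $\mu$ or $\Sigma$.

### C. Characterization of the MSPE

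**Theorem III.1.** *Let the routing be consistent, let $k\ge1$ and $\varepsilon>0$, and let $m\ge(1+8/\varepsilon)k$ be an integer. The algorithm returns at most $m$ paths such that, for all $l$, $\mu$ and $\Sigma$,*

$$\operatorname{MSPE}\le(\|\mu\|^2+\|\Sigma\|)\left(2D+\frac{(5+\varepsilon)^4\,k}{\varepsilon\,m}\,D^{2+\varepsilon}\right)\lambda_{k+1}\,\|l\|^2. \tag{6}$$

The proof is in Appendix B. The table lists some consequences. Its last line comes from measuring the heavy links and applying Proposition II.1.

| Number of paths | Bound on $R(S)$ |
|---|---|
| $\lceil(1+\delta)k\rceil$, $\delta>0$ | $O_\delta(D^{2+8/\delta})\,\lambda_{k+1}$ |
| $\lceil(1+8/\varepsilon)k\rceil$, $0<\varepsilon\le1$ | $146\,D^{2+\varepsilon}\lambda_{k+1}$ |
| $\lceil(1+8\log_2D)k\rceil$, $D\ge2$ | $292\,D^2\lambda_{k+1}$ |
| $2kD$ | $2D\,\lambda_{k+1}$ |

Unlike (2) and (3), these bounds involve a single eigenvalue and no measure of the size of the network. The gain can be unbounded even in simple cases. Join two hubs that have $n$ leaves each, with links in both directions, so that $D=3$. Each of the $4n$ leaf links has betweenness $2n+1$, and a path uses at most two of them. By interlacing,

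$$\lambda_3\le2(2n+1),\qquad\sum_{i>k}\lambda_i\ge(4n-2k)(2n+1).$$

For a fixed budget $m\ge18$, both bounds in (3) are at least of order $n^2$, whatever $k$ is used. The bound from (6), with $k=2$ and $\varepsilon=1$, is of order $n$. In small networks (3) may be the better bound. Since $R(S)$ is computable, one can keep whichever selection performs best.

The proof has to rule out cancellation, in which the sums $h_P$ lie near a low-dimensional space while the runs that compose them do not. Consistency limits this, because two heavy links separated by a light link occur together on few paths. The resulting comparison of a trace with a Frobenius norm is in the spirit of the rank bounds for design matrices in [14]. Step 2 relies on the classical fact that independent integer vectors have Gram determinant at least one.

## IV. Sharpness of the Bound

The factor $D^2$ is necessary when the budget is proportional to $k$. The factor $D$ is necessary for any budget that depends only on $k$ and $D$.

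**Theorem IV.1.** *There is an absolute constant $c>0$ for which the following hold. In each part the network is strongly connected and is routed along unique shortest paths of at most $D$ links.*

*(i) For all integers $K\ge1$ and $D\ge36000K^4$, there are a network and an integer $k\ge1$ such that every set $S$ of at most $Kk$ paths has*

$$R(S)\ge cK^{-8}D^2\lambda_{k+1}>0.$$

*(ii) For every $D\ge5$ there is an integer $k\ge1$ with the following property. For every $m$, there is a network in which every set $S$ of at most $m$ paths has $R(S)\ge cD\lambda_{k+1}>0$.*

The proof is in Appendix C. By the remarks after (1), these lower bounds apply to every predictor, when the paths are chosen before $l$. Together, Theorems III.1 and IV.1 show that a guarantee $R(S)=O(D^\alpha)\lambda_{k+1}$ with $O(k)$ paths holds for every $\alpha>2$ and fails for every $\alpha<2$.

The construction for (i) uses paths that travel almost all the way around a directed cycle. Modulo the cycle, such a path is minus the short piece that it omits. Many disjoint paths can therefore carry the same information about one link. To make these paths uniquely shortest, we use layers with convex lengths, adapting a device of Hesse [15] and of Coppersmith and Elkin [16].

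## V. Discussion

For all-pairs consistent routing with short paths, low effective rank is by itself sufficient for accurate prediction from few paths. No condition on the rest of the spectrum is needed. The result requires that probes can start and end at any node, as in the backbone example of [1]. The example after (3) shows that it fails when subpaths cannot be measured.

Three questions remain open. We have not determined whether $O(k)$ paths can achieve $O(D^2)$ with no $\varepsilon$ in the exponent. Our lower bound uses asymmetric link lengths, so symmetric or minimum-hop routing may admit a smaller exponent. Finally, (6) depends on $\Sigma$ only through its norm. For unequal link variances, it would be useful to have a bound in terms of the spectrum of $G\Sigma G^T$.

## Appendix A. Proof of Proposition II.1

Each path has at most $D$ links, so the Cauchy–Schwarz inequality gives

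$$\|Gx\|^2\le D\sum_eB_{e,e}\,x_e^2. \tag{7}$$

This proves the second assertion.

Let $H$ be the set of heavy links, which we may assume is nonempty. Let $B_H$ be the corresponding principal submatrix of $B$, let $\Delta$ be its diagonal, and put $M=\Delta^{-1/2}B_H\Delta^{-1/2}$. By (7), every eigenvalue of $M$ is at most $D$. By interlacing and the minimax principle,

$$\lambda_{k+1}(M)\le\frac{\lambda_{k+1}}{\min_{e\in H}B_{e,e}}\le\frac12 .$$

Therefore $|H|=\operatorname{tr}M\le kD+|H|/2$, and so $|H|\le2kD$. ∎

## Appendix B. Proof of Theorem III.1

### The selection rule (5)

Let $T=\|X\|_F^2$, which we may assume is positive. After $i$ steps, let $X_i=X(I-\Pi)$ be the residual, and put $M=X_i^TX_i$ and $z=i/T$. We maintain the conditions

$$z\|M\|<1,\qquad\Psi_z(M):=\sum_\theta\frac{\theta}{1-z\theta}\le T, \tag{8}$$

where $\theta$ ranges over the nonzero eigenvalues of $M$, with multiplicity. They hold for $i=0$. For $i=j$ they imply $\|M\|\le T/(j+1)$, which is (5).

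Assume (8), and put $z'=z+1/T$. If $M$ has rank at most one, then at most one more row makes the residual zero, and (8) holds from then on. Otherwise each term of the sum in (8) is strictly less than $T$, which gives $z'\|M\|<1$. Define

$$q_\theta=\frac{\theta}{1-z'\theta},\qquad Q_1=\sum_\theta q_\theta,\qquad Q_2=\sum_\theta q_\theta^2 .$$

By Cauchy–Schwarz,

$$T\ge\Psi_z(M)=\sum_\theta\frac{q_\theta^2}{q_\theta+q_\theta^2/T}\ge\frac{Q_1^2}{Q_1+Q_2/T}.$$

Hence $Q_1-Q_2/Q_1\le T$.

Selecting a row whose residual is $a\ne0$ replaces $M$ by its compression $M'$ to $a^\perp$, and $\|M'\|\le\|M\|$. With $U=(I-z'M)^{-1}$, block inversion gives

$$(I-z'M')^{-1}=U-\frac{Uaa^TU}{a^TUa}+\frac{aa^T}{a^Ta}.$$

Take traces, and use $z'\Psi_{z'}(M)=\operatorname{tr}(U-I)$ and $U^2-U=z'MU^2$. This yields

$$\Psi_{z'}(M')=Q_1-\frac{a^TMU^2a}{a^TUa}.$$

Over the rows $a$ of $X_i$, the numerators sum to $Q_2$ and the denominators sum to $Q_1$. The row with the largest ratio therefore gives $\Psi_{z'}(M')\le Q_1-Q_2/Q_1\le T$. This completes the induction.

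We now follow the steps of the algorithm. Write $\lambda=\lambda_{k+1}$, and note that $g\le2k/\varepsilon<g+1$.

### The subspace $V$

The matrix with rows $h_P$ is obtained from $G$ by setting the light columns to zero. By Proposition II.1 its rank is at most $2kD$, and by interlacing its squared singular values after the $k$th are at most $\lambda$. In Step 1, the factor in (4) is

$$1+\frac{k}{\min\{g,k\}+1}\le2+\frac\varepsilon2 .$$

Consequently

$$F:=\sum_P\operatorname{dist}^2(h_P,V)\le(4+\varepsilon)kD\lambda, \tag{9}$$

and this remains true when $V$ is enlarged.

After Step 1, $V$ has a basis of at most $2k$ zero–one vectors, each of squared norm at most $D$. Suppose that Step 2 added $g+1$ runs. The basis and these runs would be independent integer vectors, so their Gram determinant would be at least $1$. By Gram–Schmidt, it would also be strictly less than $D^{2k}D^{-\varepsilon(g+1)}\le1$. Thus Step 2 adds at most $g$ runs, and the final space satisfies

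$$\dim V\le k+2g\le\frac{(4+\varepsilon)k}{\varepsilon}. \tag{10}$$

### The runs are close to $V$

Let $\Pi$ now denote the projection onto the final space $V$. For a path $P$ whose runs, in order, are $a_1,a_2,\dots$, define

$$t_P=\sum_i\operatorname{dist}^2(a_i,V),\qquad Z=\sum_Pt_P^2 .$$

Note that $t_P\le D$. The runs have disjoint supports and sum to $h_P$, so $\|h_P\|^2=\sum_i\|a_i\|^2$. Subtracting $h_P^T\Pi h_P$ from both sides gives

$$t_P=\operatorname{dist}^2(h_P,V)+2\sum_{i<i'}a_i^T\Pi a_{i'}. \tag{11}$$

For links $e$ and $f$, let $\mathcal P_{ef}$ be the set of paths on which $e$ lies in an earlier run than $f$. Put $W_{e,f}=\sum_{P\in\mathcal P_{ef}}t_P$. Multiplying (11) by $t_P$ and summing over $P$, we obtain

$$Z\le DF+2\sum_{e,f}\Pi_{e,f}W_{e,f}\le DF+2\sqrt{\dim V}\,\|W\|_F. \tag{12}$$

By consistency, all paths in $\mathcal P_{ef}$ have the same subpath from the tail of $e$ to the head of $f$. This subpath contains a light link, so $|\mathcal P_{ef}|\le2\lambda$. Moreover, each path belongs to at most $D^2/2$ of the sets $\mathcal P_{ef}$. By Cauchy–Schwarz,

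$$\|W\|_F^2\le2\lambda\sum_{e,f}\ \sum_{P\in\mathcal P_{ef}}t_P^2\le\lambda D^2Z .$$

The last term of (12) is therefore at most $Z/2+2\lambda D^2\dim V$. Using (9) and (10), we conclude that

$$Z\le2DF+4\lambda D^2\dim V\le\frac{2(2+\varepsilon)(4+\varepsilon)}{\varepsilon}\,kD^2\lambda. \tag{13}$$

### The selected paths

After Step 2, every run outside $V$ has squared distance at least $D^{-\varepsilon}$ from $V$. Hence $\nu_P\le D^\varepsilon t_P$. By (10) and the Eckart–Young theorem,

$$\sum_{i>k+2g}\lambda_i(A^TA)\le\|A(I-\Pi)\|_F^2=2\sum_P\nu_Pt_P\le2D^\varepsilon Z .$$

The rows selected by (4) in Step 4, together with the residual rows selected by (5), span the same space as $S$. Therefore

$$\alpha:=\|A(I-\Pi_S)\|^2\le\frac{k+3g+1}{g+1}\cdot\frac{2D^\varepsilon Z}{m+1-k-3g}.$$

The first fraction is at most $(6+\varepsilon)/2$. Since $k\le\varepsilon m/(8+\varepsilon)$, we also have

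$$m+1-k-3g\ge m-\frac{(6+\varepsilon)k}{\varepsilon}\ge\frac{2m}{8+\varepsilon}.$$

Combining these estimates with (13) gives

$$\alpha\le\frac{(2+\varepsilon)(4+\varepsilon)(6+\varepsilon)(8+\varepsilon)\,k}{\varepsilon m}D^{2+\varepsilon}\lambda\le\frac{(5+\varepsilon)^4k}{\varepsilon m}D^{2+\varepsilon}\lambda. \tag{14}$$

It remains to pass from $A$ to $G$. For any $x$, summing over the runs $a$ of $P$,

$$(h_P^Tx)^2\le2\nu_P\sum_{a\notin V}(a^Tx)^2+2D\sum_{a\in V}(a^Tx)^2 .$$

Thus $\|Gx\|\le\|Ax\|$ whenever $x$ is supported on heavy links.

Now suppose that $\Pi_Sx=0$, and split $x=x_H+x_L$ into its heavy and light parts. The paths in $S$ contain only heavy links, so $\Pi_Sx_H=0$ as well. By Proposition II.1,

$$\|Gx\|\le\sqrt\alpha\,\|x_H\|+\sqrt{2D\lambda}\,\|x_L\|\le\sqrt{\alpha+2D\lambda}\,\|x\| .$$

Hence $R(S)\le\alpha+2D\lambda$, and (6) follows from (1) and (14). ∎

## Appendix C. Proof of Theorem IV.1

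We first show that it suffices to construct paths between selected pairs of nodes. We call these paths *routes*.

**Lemma C.1.** *Consider a finite directed graph with positive link lengths, and a family of routes that covers all its links. Suppose that each route is the unique shortest path between its ends and has at most $D-2$ links. Let $Y$ be the route–link incidence matrix, and let $\rho,\tau>0$. Assume that*

*(a) $\lambda_{k+1}(Y^TY)\le\tau$;*

*(b) for any collection of at most $m$ subpaths of routes, some $x\ne0$ sums to zero on each of them and satisfies $\|Yx\|^2\ge\rho\|x\|^2$.*

*Then the graph extends to a strongly connected network, with unique shortest paths of at most $D$ links, in which $R(S)\ge(\rho/2\tau)\lambda_{k+1}$ whenever $|S|\le m$.*

*Proof.* For each route, add $N$ new nodes with a unit link into its first node, and $N$ new nodes with a unit link from its last node. This extends each route in $N^2$ ways, and every extended route is a unique shortest path. Let $\operatorname{dist}$ denote distance in this graph.

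Call an ordered pair $(u,v)$ of distinct nodes *covered* if $u$ precedes $v$ on an extended route. For every uncovered pair, add a direct link of length $\varphi(\operatorname{dist}(u,v))$, where

$$\varphi(t)=\frac{t}{1+\eta t},\qquad\varphi(\infty)=\frac1\eta ,$$

and $\eta>0$ is small.

The function $\varphi$ is increasing and strictly subadditive, and every link $(u,v)$ has length at least $\varphi(\operatorname{dist}(u,v))$. Hence the direct link is the unique shortest path for an uncovered pair.

For a covered pair $(u,v)$, consider a simple path that uses a direct link $(u',v')$. As $\eta\to0$, its length tends either to infinity or to the length of a walk from $u$ to $v$ that uses no direct links and visits $u'$ and then $v'$. Since $(u',v')$ is uncovered, this walk differs from the old unique shortest path, and so it is strictly longer. There are finitely many simple paths, so for small $\eta$ every covered pair keeps its unique shortest path. The routing thus consists of the direct links and the subpaths of extended routes.

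Let $G_0$ retain the entries of $G$ whose row is a full extended route and whose column is an original link. Its nonzero part consists of $N^2$ copies of $Y$. Each row of $G-G_0$ has at most $D$ ones, and each column has $O(N)$ ones as $N\to\infty$, for the following reasons.

- A path counted in the column of an original link has an end at an original node.
- A path through an attached link has an end at the corresponding attached node.
- A direct link lies on only one path.

Hence $\|G-G_0\|^2=O(N)$, and (a) gives $\lambda_{k+1}\le2N^2\tau$ for large $N$.

Each path in $S$ meets the original links in a subpath of a route, or not at all. Take $x$ from (b) and extend it by zero. Then $\Pi_Sx=0$ and $\|Gx\|^2\ge N^2\rho\|x\|^2$, so $R(S)\ge N^2\rho$. ∎

Every link of the resulting network is a path, so $B\succeq I$. In both constructions below $k<n_e$, and therefore $\lambda_{k+1}>0$.

### Part (i)

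Put

$$s=10K,\qquad q=\Big\lfloor\frac{D}{12s^3}\Big\rfloor\ge3K,\qquad L=3s^2q,\qquad J=\{0,\dots,sq-1\}.$$

*The gadget.* Write $[L]=\{1,\dots,L\}$. Let

$$\Gamma=\mathbb Z_{L+1}^{[L]}\times\mathbb Z_L^{[L]\times J},$$

with unit vectors $\mathbf a_d$ in the first factor and $\mathbf c_{d,i}$ in the second. For $\gamma\in\Gamma$ and $i\in J$, take nodes $p_\gamma$, $p'_\gamma$, $u_{\gamma,i}$ and $v_{\gamma,i}$. For $d\in[L]$, add the following links of length one:

- *core links* $p_\gamma\to p'_{\gamma+\mathbf a_d}$, indexed by $(\gamma,d)\in\Omega_0:=\Gamma\times[L]$;
- *access links* $u_{\gamma,i}\to p_\gamma$ and $p'_\gamma\to v_{\gamma,i}$;
- *return links* $v_{\gamma+\mathbf a_d,i}\to u_{\gamma+\mathbf c_{d,i},i}$, said to have type $(d,i)$.

Repeating the pattern

$$u_{\gamma,i}\to p_\gamma\to p'_{\gamma+\mathbf a_d}\to v_{\gamma+\mathbf a_d,i}\to u_{\gamma+\mathbf c_{d,i},i}$$

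$L$ times, with $d$ and $i$ fixed, gives a simple cycle. We call it a *ring*. The gadget has $|\Omega_0||J|/L=|\Omega_0|/(3s)$ rings and twice as many access links.

For $(\gamma,d)\in\Omega_0$ and $i\in J$, the *arc* with index $i$ is the part of this ring from $v_{\gamma+\mathbf a_d,i}$ to $u_{\gamma,i}$. It has $4L-3$ links. It omits the core link $(\gamma,d)$ and two access links.

We claim that every path from $v_{\gamma+\mathbf a_d,i}$ to a node $u_{\gamma,i'}$ has at least $4L-3$ links, with equality only if $i'=i$ and the path is this arc.

Such a path has $n\ge1$ return links, $n-1$ core links and $4n-3$ links in all. Its displacement in $\Gamma$ is $-\mathbf a_d$. The second factor of $\Gamma$ shows that each type of return link is used a multiple of $L$ times, so $n\ge L$. If $n=L$, all its return links have a single type $(d',i)$, and $i'=i$. Let $n_d\le L-1$ be the number of its core links with direction $d$. The $\mathbf a_d$ coordinate gives

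$$n_d-L\cdot\mathbf 1[d'=d]\equiv-1\pmod{L+1}.$$

This forces $d'=d$ and $n_d=L-1$, which proves the claim.

*The routes.* Let $\Omega=\Omega_0^s$, and call its elements *classes*. Build layers $j=0,\dots,s-1$. Layer $j$ contains one copy of the gadget for each choice of the coordinates of a class other than the $j$th. In this way a class $\omega$ specifies, in layer $j$, a copy of the gadget, its core link $\omega_j$, and the corresponding arcs $\sigma_j(\omega,i)$ for $i\in J$.

For $\omega\in\Omega$ and $0\le a,b<q$, the route $(\omega,a,b)$ starts at its own new source, traverses

$$\sigma_0(\omega,a),\ \sigma_1(\omega,a+b),\ \dots,\ \sigma_{s-1}(\omega,a+(s-1)b),$$

and ends at its own new sink. These pieces are joined by $s+1$ new *private links*. The first and last have length one, and the others have length $1+b^2/(sq^2)$. The ends of a private link determine its route, so no parallel links arise. Each route has $4sL-2s+1\le D-2$ links.

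Discard the links that lie on no route. No core link is discarded, because each lies on an arc with index $0$, and every such arc is used.

We check that each route is a unique shortest path. Any path from the source of $(\omega,a,b)$ to its sink crosses the layers in order, using $s+1$ private links. The classes of the private links just before and after layer $j$ can differ only in coordinate $j$. The first and last of these classes equal $\omega$, so all of them do.

The length of such a path exceeds its number of links by less than one. A shortest path therefore has the fewest possible links, and by the claim it follows an arc of class $\omega$ in every layer. The $s-1$ increments of the arc index sum to $(s-1)b$. The sum of their squares is least only when all of them equal $b$. This proves uniqueness.

*Condition (a).* On the gadget links, the row of $Y$ for a route of class $\omega$ is a sum of rings, minus access links, minus the sum of the $s$ core links specified by $\omega$. Over all layers there are $|\Omega|/3$ rings and $2|\Omega|/3$ access links. This part of $Y$ therefore has rank at most

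$$k:=2|\Omega| .$$

The part of $Y$ on the private links has squared norm $s+1$. Thus (a) holds with $\tau=s+1\le11K$.

*Condition (b).* Take at most $Kk=2K|\Omega|$ subpaths. Assign each to a route that contains it, and call these routes *marked*. Let $n_\omega$ be the number of marked routes of class $\omega$.

Define block $j$ of a route to be its arc in layer $j$ together with the preceding private link. A subpath *splits* layer $j$ if it contains some, but not all, of block $j$ of its route. Each subpath splits at most two layers. We may therefore fix a layer $j$ that is split by at most $4K|\Omega|/s=2|\Omega|/5$ subpaths.

For $\xi\in\mathbb R^\Omega$, define $x$ as follows. Put $\xi_\omega$ on the core link of class $\omega$ in layer $j$, and also on the private link in block $j$ of each marked route of class $\omega$. Put zero on all other links. Impose three sets of homogeneous linear conditions on $\xi$:

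- $\xi_\omega=0$ whenever $n_\omega>4K$, which gives at most $|\Omega|/2$ conditions;
- $x$ sums to zero on every ring of layer $j$, which gives at most $|\Omega|/30$ conditions;
- $x$ sums to zero on every subpath that splits layer $j$, which gives at most $2|\Omega|/5$ conditions.

There are fewer than $|\Omega|$ conditions, so a solution $\xi\ne0$ exists.

By the ring conditions, $x$ sums to $-\xi_\omega$ on every arc $\sigma_j(\omega,i)$. It therefore sums to zero on block $j$ of each marked route, and it vanishes on the rest of that route. So $x$ also sums to zero on the given subpaths that do not split layer $j$. On an unmarked route of class $\omega$, it sums to $-\xi_\omega$. Hence

$$\|Yx\|^2\ge(q^2-4K)\|\xi\|^2,\qquad\|x\|^2\le(1+4K)\|\xi\|^2 .$$

Since $q^2\ge8K$, condition (b) holds with $\rho=q^2/(10K)$.

Lemma C.1 now gives $R(S)\ge q^2\lambda_{k+1}/(220K^2)$. As $q\ge D/(24000K^3)$, part (i) follows.

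### Part (ii)

Put $s=\lfloor(D-3)/2\rfloor\ge D/6$ and $k=s^3$. Given $m$, choose an integer $q\ge\max\{2m,s+1\}$, and let $Q=sq$.

Take node-disjoint core links $(j,i)$ of length one, for $0\le j<s$ and $i\in\mathbb Z_Q$. For $a\in\mathbb Z_Q$ and $0\le b<q$, the route $(a,b)$ goes from its own source, through the links $(j,a+jb)$ in order, to its own sink. It uses $s+1$ private links, each of length $1+b^2$, and has $2s+1\le D-2$ links in all.

On any path with the same ends, the index increments lie in $[0,q)$ and their sum is congruent to $(s-1)b$ modulo $Q$. Both numbers lie in $[0,Q)$, so they are equal. By strict convexity, the route is the unique shortest path.

Each core link lies on $q$ routes, and two distinct core links lie on at most one common route. The Gram matrix of the core columns of $Y$ is therefore $qI+M$, where $M$ is a zero–one matrix with at most $Qqs^2=kq^2$ ones. It follows that $\lambda_{k+1}(M)\le q$. The private columns have squared norm $s+1\le q$, so (a) holds with $\tau=3q$.

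Given at most $m$ subpaths, let $x$ be the indicator of the core links that none of them uses. Then $\|x\|^2\ge s(Q-m)\ge sQ/2$. The $Qq$ entries of $Yx$ sum to $q\|x\|^2$, so

$$\|Yx\|^2\ge\frac{q^2\|x\|^4}{Qq}\ge\frac{qs}{2}\|x\|^2 .$$

Thus (b) holds with $\rho=qs/2$. Lemma C.1 gives $R(S)\ge s\lambda_{k+1}/12\ge D\lambda_{k+1}/72$. ∎
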